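# The Exact Efficiency of Universal Decentralized Estimation in Large Networks with Known Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sensor network in which sensor $k$ sends $b_k$ bits per sample to a fusion center, without feedback. The signal and the sensor noises are stationary and mutually uncorrelated. Bounds on their powers are known, their joint law is otherwise arbitrary, and common randomness is allowed. We determine the smallest Mean Square Error (MSE) that can be guaranteed in the limit of long blocks and many sensors, for rates and Signal to Noise Ratios (SNR) in any compact positive range. A sensor with SNR $\gamma$ and rate $b$ retains exactly the fraction
$$\max_{\beta\ge b}\ \frac b\beta\cdot\frac{4^\beta-1}{4^\beta+\gamma}$$
of the precision that it contributes to the Best Linear Unbiased Estimator (BLUE). Unbiased quantization, on–off scheduling and linear fusion attain this limit. Thus the gain that binning provides in the Gaussian CEO problem disappears entirely in this setting. We also treat a bounded deterministic parameter with one vector observation per sensor. For large networks at high SNR, its minimax MSE is given to first order by a semidefinite program. In that regime, the logarithmic message length proposed by Luo and Xiao is necessary, with leading constant one, for matching the BLUE with identical sensors and equal budgets.

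## 1 Introduction

A wireless sensor can measure the power of its observations far more easily than their distribution. Without a bandwidth limit this causes little difficulty, because the BLUE needs only the noise variances and the absence of correlation between sensors. Once observations must be quantized, the best design ordinarily depends on their full joint law. It is therefore natural to ask what accuracy a given number of bits can guarantee from second moments alone.

Luo and Xiao [13], extending [11], studied this question for sensors of unequal quality with uncorrelated noises. Their universal decentralized estimation scheme (DES) quantizes each observation without bias and fuses the results linearly. Its MSE is at most $25/8$ times that of the BLUE. They observed that its message length is close to
$$C=\tfrac12\log_2(1+\mathrm{SNR}),$$
the capacity of a virtual channel from the parameter to the sensor. They gave no lower bound on the message length, and they left vector observations for future work.

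There is good reason to suspect that such messages are wasteful, since all sensors transmit nearly the same leading digits. In the memoryless Gaussian CEO problem [20, 17, 18], binning removes this redundancy. A large network of identical sensors with rate $b$ then has efficiency $1-4^{-b}$ relative to the BLUE, at every SNR. Moreover, Gaussian sources are the hardest memoryless sources of a given covariance for distributed compression [1]. Compression that ignores the other sensors has been analyzed under the name compress-and-estimate [7, 8].

For independent, identically distributed samples with bounded moments, Lau and Scarlett [9] recently found the one-bit sample complexity up to constant factors, including a logarithmic penalty at finite variance. The same order is attainable without feedback [10, 15]. Unknown noise levels have been studied for Gaussian means, where adaptation without interaction costs a logarithmic number of bits [2], and for coding with side information [14, 16]. To our knowledge, the exact trade-off between rate and MSE under second-moment assumptions has not been determined.

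In this paper we determine it for large networks and long blocks, for a stationary signal of bounded power. The sensors may have different rates, noise levels and regression vectors. The result shows that the architecture of [13] is optimal once it is given a good vector quantizer and a schedule. Unlike [13], our scheme uses common randomness and gives the variance bounds to the fusion center. Our lower bound allows both resources.

The main contribution is the lower bound. A sensor that observes a Gaussian vector cannot tell how much of it is signal and how much is noise. By de Bruijn's identity, the Fisher information in its message, integrated over all such splits, is bounded by the message length. We construct a random split that respects the prescribed second moments and makes this inequality tight for all sensors at once. The tools are classical: the heat-flow relation between entropy and estimation [5], and the van Trees inequality [4], which was applied to the CEO problem in [20].

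Section 2 gives the model and the main theorem. Section 3 constructs the DES. Section 4 proves the matching lower bound, together with an exact result for unbiased schemes in networks of any size whose rates reach a threshold. Section 5 treats a single observation of a deterministic parameter at high SNR, and Section 6 concludes.

## 2 Problem Formulation

We write $\log$ for the base-2 logarithm and $\preceq$ for the positive semidefinite order. At time $i$, sensor $k$ observes the scalar
$$x_k(i)=h_k^T\theta(i)+n_k(i),\qquad k=1,\dots,K,\tag{2.1}$$
where $\theta(i)\in\mathbb R^d$ and $h_k\neq0$ is known. The case $d=1$, $h_k=1$ is the observation model of [13].

Given a matrix $P\succ0$ and numbers $\sigma_k>0$, call the source $(\theta(i),n_1(i),\dots,n_K(i))_{i\ge1}$ **admissible** if it is strictly stationary, has zero mean, and satisfies at each time
$$\mathbb E\,\theta\theta^T\preceq P,\qquad \mathbb E\,n_k^2\le\sigma_k^2,\qquad \mathbb E\,n_k\theta=0,\qquad \mathbb E\,n_jn_k=0\quad(j\ne k).\tag{2.2}$$
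Neither independence nor ergodicity is assumed. The local SNR is $\gamma_k=h_k^TPh_k/\sigma_k^2$.

Let $x_k\in\mathbb R^N$ and $\Theta\in\mathbb R^{d\times N}$ collect the first $N$ observations and signal values. A DES of block length $N$ consists of messages $m_k(x_k,\omega)\in\{1,\dots,\lfloor2^{Nb_k}\rfloor\}$ and an estimate $\hat\Theta=\Gamma(m_1,\dots,m_K,\omega)$. The random variable $\omega$ is independent of the source and is known to all nodes. It may contain any local coin tosses. The error matrix is
$$D_N=\frac1N\,\mathbb E(\hat\Theta-\Theta)(\hat\Theta-\Theta)^T,$$
and the MSE is its trace. Lower bounds on $D_N$ refer to schemes with finite MSE.

From unquantized data, the BLUE guarantees the error matrix $(\sum_k h_kh_k^T/\sigma_k^2)^{-1}$. To describe the effect of the rate constraints, define
$$f(b,\gamma)=\frac{4^b-1}{4^b+\gamma},\qquad \psi(b,\gamma)=\max_{\beta\ge b}\frac b\beta f(\beta,\gamma),\qquad F=\sum_{k=1}^K\psi(b_k,\gamma_k)\frac{h_kh_k^T}{\sigma_k^2}.\tag{2.3}$$
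Since $0<f<1$, the maximum is attained, and $\psi$ is positive and continuous on $(0,\infty)^2$.

**Theorem 2.1.** *Fix $d$, a compact set $\mathcal K\subset(0,\infty)^2$ and $\varepsilon\in(0,1)$. There is a constant $B$ such that the following hold for every network with all $(b_k,\gamma_k)\in\mathcal K$ and $F\succeq BP^{-1}$.*

*(a) There is one sequence of DESs such that, for every admissible source, $D_N\preceq(1+\varepsilon)F^{-1}$ for all sufficiently large $N$. The threshold on $N$ may depend on the source.*

*(b) There is one admissible source for which every DES, of every block length, has $D_N\succeq(1-\varepsilon)F^{-1}$.*

The condition $F\succeq BP^{-1}$ says that the network is large. For $d=1$ and $h_k=1$, the best universal guarantee as $K\to\infty$ is therefore
$$\mathrm{MSE}=(1+o(1))\left(\sum_{k=1}^K\frac{\psi(b_k,\gamma_k)}{\sigma_k^2}\right)^{-1}.$$

**Remark 2.2.** The second derivative of $f$ in $b$ has the sign of $\gamma-4^b$. If $\gamma\le1$, then $\psi=f$, and we set $b_0(\gamma)=0$. If $\gamma>1$, then $f(\beta,\gamma)/\beta$ increases up to a point $b_0(\gamma)$ and decreases afterwards. The number $u=4^{b_0}$ is the root larger than $\gamma$ of
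$$(1+\gamma)\,u\ln u=(u-1)(u+\gamma).$$
Hence $\psi$ is linear in $b$ up to $b_0$ and equals $f$ beyond it. As $\gamma\to\infty$ we have $u\sim\gamma\ln\gamma$, so the slope of the linear part is $(1+o(1))/C$.

The following table gives the efficiencies at $\gamma=100$, where $b_0\approx4.53$.

| Bits per sample | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Memoryless Gaussian, $1-4^{-b}$ | 0.750 | 0.938 | 0.984 | 0.996 | 0.999 |
| Second moments only, $\psi$ | 0.186 | 0.371 | 0.557 | 0.742 | 0.910 |

## 3 A Universal DES

### 3.1 Quantization and Scheduling

The first ingredient is an unbiased form of the random spherical code [19, 7]. Its proof is in the appendix.

**Lemma 3.1.** *Fix $\beta>0$ and let $q=1/(4^\beta-1)$. For all large $n$ there is a quantizer on $\mathbb R^n$, using common randomness and at most $n\beta-\sqrt n$ bits, whose output $\hat x$ satisfies*
$$\mathbb E\hat x=x\,\mathbf 1\{\|x\|\le n\},\qquad \mathbb E\|\hat x-\mathbb E\hat x\|^2\le(q+o(1))\|x\|^2+O(1).$$
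*The terms $o(1)$ and $O(1)$ do not depend on $x$.*

The second is a standard rounding argument of Shapley–Folkman type.

**Lemma 3.2.** *Let $0\preceq A_k\preceq Q$ be $d\times d$ matrices and let $\rho\in[0,1]^K$. There is a random set $\mathcal A\subseteq\{1,\dots,K\}$ with $\mathbb P(k\in\mathcal A)\le\rho_k$ that always satisfies*
$$\sum_{k\in\mathcal A}A_k\succeq\sum_k\rho_kA_k-\tfrac12d(d+1)Q.$$

**Proof.** The polytope $\{s\in[0,1]^K:\sum s_kA_k=\sum\rho_kA_k\}$ is cut from the cube by at most $d(d+1)/2$ equations. Each vertex therefore has at most that many fractional coordinates. Write $\rho$ as the mean of a random vertex $s$, and take $\mathcal A=\{k:s_k=1\}$. $\square$

### 3.2 The Scheme and Its MSE

Let $\beta_k$ attain the maximum defining $\psi(b_k,\gamma_k)$, and put
$$\rho_k=\frac{b_k}{\beta_k},\qquad q_k=\frac1{4^{\beta_k}-1},\qquad v_k=\sigma_k^2\bigl(1+q_k(1+\gamma_k)\bigr)=\frac{\sigma_k^2}{f(\beta_k,\gamma_k)}.$$
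The matrices $A_k=h_kh_k^T/v_k$ satisfy $\sum\rho_kA_k=F$ and $A_k\preceq\gamma_kP^{-1}$. Let $c_0=\frac12d(d+1)\max_k\gamma_k$. Lemma 3.2 gives finitely many sets $\mathcal A_l$, with probabilities $\lambda_l>0$, such that
$$G_l:=\sum_{k\in\mathcal A_l}A_k\succeq F-c_0P^{-1}.$$
If every $\rho_k=1$, we use the single set of all sensors, for which $G_1=F$. The DES has two steps.

- The block is divided into slots of lengths $N_l=\lambda_lN+O(1)$. In slot $l$, each sensor $k\in\mathcal A_l$ quantizes its $N_l$ observations by Lemma 3.1 with parameter $\beta_k$. The quantizers use independent randomness.
- For each time $i$ in slot $l$, the fusion center computes
$$\hat\theta(i)=\sum_{k\in\mathcal A_l}w_{lk}\,\hat x_k(i),\qquad w_{lk}=G_l^{-1}h_k/v_k.\tag{3.1}$$

Sensor $k$ sends at most $\sum_{l:k\in\mathcal A_l}(N_l\beta_k-\sqrt{N_l})$ bits, which is at most $Nb_k$ for large $N$.

**Theorem 3.3.** *If $F\succ c_0P^{-1}$, then for every admissible source this DES has*
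$$D_N\preceq(F-c_0P^{-1})^{-1}+o(1)\qquad(N\to\infty).$$
*If $F\succ0$ and $b_k\ge b_0(\gamma_k)$ for all $k$, then $D_N\preceq F^{-1}+o(1)$.*

**Proof.** Consider slot $l$, of length $n=N_l$, and restrict all vectors to it. Write $\hat x_k=x_k+z_k+z_k'$, where $z_k'=-x_k\mathbf 1\{\|x_k\|>n\}$.

By stationarity, the averages $Y_n=\|x_k\|^2/n$ are uniformly integrable. Hence
$$\mathbb E\|z_k'\|^2/n=\mathbb E\,Y_n\mathbf 1\{Y_n>n\}\to0.$$
Given the source, the vectors $z_k$ are independent and have zero mean. By Lemma 3.1 and (2.2),
$$\mathbb E\|z_k\|^2/n\le q_k(1+\gamma_k)\sigma_k^2+o(1).$$

Since $\sum_{k\in\mathcal A_l}w_{lk}h_k^T=I$,
$$\hat\theta(i)-\theta(i)=\sum_{k\in\mathcal A_l}w_{lk}\bigl(n_k(i)+z_k(i)+z_k'(i)\bigr).\tag{3.2}$$
At each time the variables $n_k(i)$ and $z_k(i)$, $k\in\mathcal A_l$, are mutually uncorrelated. The error matrix of the slot is therefore at most $\sum_kv_kw_{lk}w_{lk}^T+o(1)=G_l^{-1}+o(1)$. Averaging over slots gives the first claim. Under the second hypothesis every $\rho_k=1$, so $G_1=F$. $\square$

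Theorem 2.1(a) follows, because $F-c_0P^{-1}\succeq(1-c_0/B)F$.

## 4 A Matching Lower Bound

### 4.1 The Fisher Information in One Message

Let $m$ be a measurable function on $\mathbb R^N$ with finitely many values. Discard values taken only on null sets. For a standard Gaussian vector $Z$ and $t>0$, let $u_\ell(y,t)=\mathbb P(m(y+\sqrt tZ)=\ell)$. The entropy of the message and its Fisher information matrix about $y$ are
$$\mathcal H(y,t)=-\sum_\ell u_\ell\ln u_\ell,\qquad J(y,t)=\sum_\ell\frac{\nabla u_\ell\nabla u_\ell^T}{u_\ell}.$$

**Lemma 4.1.** *We have $0\preceq J\preceq I/t$ and*
$$\operatorname{tr}J=2\,\partial_t\mathcal H-\Delta\mathcal H,\qquad \mathcal H\ge-\frac N2\ln\Bigl(1-\frac tN\operatorname{tr}J\Bigr).\tag{4.1}$$
*For $t$ in a compact subset of $(0,\infty)$, the derivatives $\partial_t\mathcal H$, $\nabla\mathcal H$ and $\nabla^2\mathcal H$ are bounded and continuous.*

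**Proof.** Each $u_\ell$ is positive and smooth, with $\partial_tu_\ell=\frac12\Delta u_\ell$. Thus
$$2\,\partial_t\mathcal H=-\sum_\ell(1+\ln u_\ell)\Delta u_\ell=\Delta\mathcal H+\operatorname{tr}J.$$
Differentiating the Gaussian kernel and applying Cauchy–Schwarz bounds the first and second derivatives of $u_\ell$ by a constant times $\sqrt{u_\ell}$. This gives the last assertion.

Since $\nabla u_\ell=t^{-1/2}\,\mathbb E\,Z\mathbf 1\{m=\ell\}$, the matrix $tJ$ is the covariance of $\mathbb E(Z\mid m)$. Hence $tJ\preceq I$ and $\mathbb E\|Z-\mathbb E(Z\mid m)\|^2=N-t\operatorname{tr}J$. Finally, $\mathcal H$ is the mutual information between $Z$ and $m$. The Gaussian maximum entropy bound for $Z-\mathbb E(Z\mid m)$ gives the inequality in (4.1). $\square$

Now allow the message to depend on $\omega$. Suppose that the observation has total power $T$, of which the fraction $r\in(0,1)$ is noise. Define
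$$j(r,T)=\frac TN\,\mathbb E\operatorname{tr}J(Y,rT),\qquad Y\sim\mathcal N(0,(1-r)TI),\tag{4.2}$$
where the expectation includes $\omega$. Lemma 4.1 gives $0\le j(r,T)\le1/r$.

**Lemma 4.2.** *If the message has at most $2^{Nb}$ values, then for all $T>0$ and $r_0\in[0,1)$,*
$$\int_{r_0}^1j(r,T)\,dr-\ln\bigl(1-r_0\,j(r_0,T)\bigr)\le b\ln4.\tag{4.3}$$
*The logarithmic term is omitted when $r_0=0$.*

**Proof.** Let $\bar{\mathcal H}(t)=\mathbb E\,\mathcal H(Y_t,t)$ with $Y_t\sim\mathcal N(0,(T-t)I)$. The density of $Y_t$ solves the backward heat equation, so
$$\bar{\mathcal H}'(t)=\mathbb E\bigl(\partial_t\mathcal H-\tfrac12\Delta\mathcal H\bigr)(Y_t,t)=\tfrac12\mathbb E\operatorname{tr}J(Y_t,t).$$
For $r_0>0$ it follows that
$$\int_{r_0}^1j(r,T)\,dr+\frac2N\bar{\mathcal H}(r_0T)=\frac2N\bar{\mathcal H}(T)\le b\ln4.$$
Bound $\bar{\mathcal H}(r_0T)$ from below by (4.1) and Jensen's inequality. For $r_0=0$, use $\bar{\mathcal H}\ge0$ and pass to the limit. $\square$

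This lemma explains the capacity observed in [13]. A message that keeps a fraction $\rho$ of the Fisher information at every SNR up to $\gamma$ has $j\ge\rho/r$ on $[1/(1+\gamma),1)$. By (4.3), it needs $b\ge\rho\cdot\frac12\log(1+\gamma)$.

### 4.2 A Least Favorable Noise Fraction

We next choose a law $\nu$ for the noise fraction. We also choose a gain $g(r)$ with which the sensor will respond to a small part of the signal.

**Lemma 4.3.** *Given $b,\gamma,\varepsilon>0$, there are a probability measure $\nu$ on a compact subinterval of $(0,1)$ and a bounded function $g$ such that*
$$\int g\,d\nu=1,\qquad\int\frac r{1-r}\,d\nu\le\frac{1+\varepsilon}\gamma,\tag{4.4}$$
*and such that, for every $N$, every $T$ and every message with at most $2^{Nb}$ values,*
$$\int(1-r)\,g(r)^2j(r,T)\,d\nu\le(1+\varepsilon)\,\gamma\,\psi(b,\gamma).\tag{4.5}$$

**Proof.** Let $\beta$ attain the maximum in (2.3). Put $\rho=b/\beta$, $q=1/(4^\beta-1)$ and $r_*=1/(1+\gamma)$. Then
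$$f(\beta,\gamma)=\frac{r_*}{r_*+q},\qquad\beta\ln4=\ln(1+1/q).$$
Consequently $q$ minimizes $\varphi(s)=(r_*+s)\ln(1+1/s)$ over $0<s\le1/(4^b-1)$. It follows that $\varphi'(q)\le0$, with equality if $\beta>b$.

For $r_0\in[0,r_*]$, let $\mu$ be Lebesgue measure on $[r_0,1]$ plus an atom of mass $r_0(r_0+q)/q$ at $r_0$. The function
$$\Phi(r_0)=\int\frac{r-r_*}{(r+q)^2}\,d\mu$$
is continuous and positive at $r_0=r_*$. At the other end,
$$\Phi(0)=\ln(1+1/q)-\frac{r_*+q}{q(1+q)}=\varphi'(q)\le0.$$
Fix $r_0$ with $\Phi(r_0)=0$, taking $r_0=0$ if $\beta>b$. With $M_2=\int(r+q)^{-2}d\mu$, this gives
$$\int\frac{r\,d\mu}{(r+q)^2}=r_*M_2,\qquad M_0:=\int\frac{(1-r)\,d\mu}{(r+q)^2}=(1-r_*)M_2,\qquad M_1:=\int\frac{d\mu}{r+q}=(r_*+q)M_2.\tag{4.6}$$

The convex function $s\mapsto-\ln(1-r_0s)$ lies above its tangent at $1/(r_0+q)$:
$$-\ln(1-r_0s)\ge\ln\frac{r_0+q}q+\frac{r_0(r_0+q)}q\Bigl(s-\frac1{r_0+q}\Bigr).$$
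Substitution in (4.3) yields
$$\int j(r,T)\,d\mu\le M_1+(b-\beta)\ln4=\rho M_1.\tag{4.7}$$
The last equality is immediate if $\beta=b$. Otherwise $r_0=0$, and it holds because $M_1=\beta\ln4$.

Let $\mu_\delta$ be the restriction of $\mu$ to $[\delta,1-\delta]$. Define $M_{0,\delta}$ and $M_{1,\delta}$ by the integrals in (4.6) with $\mu_\delta$ in place of $\mu$. On this interval set
$$d\nu=\frac{1-r}{M_{0,\delta}(r+q)^2}\,d\mu_\delta,\qquad g(r)=\frac{M_{0,\delta}}{M_{1,\delta}}\cdot\frac{r+q}{1-r}.$$
Then $\nu$ is a probability measure and $\int g\,d\nu=1$. As $\delta\to0$, (4.6) gives $\int\frac r{1-r}d\nu\to r_*/(1-r_*)=1/\gamma$. By (4.7), the left side of (4.5) equals
$$\frac{M_{0,\delta}}{M_{1,\delta}^2}\int j\,d\mu_\delta\ \le\ \frac{M_{0,\delta}}{M_{1,\delta}^2}\,\rho M_1\ \longrightarrow\ \rho\,\frac{1-r_*}{r_*+q}=\gamma\,\psi(b,\gamma).$$
This upper bound does not involve $N$, $T$ or the message. A sufficiently small $\delta$ proves the lemma. $\square$

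### 4.3 One Source for the Whole Network

Different sensors need different noise fractions, although they observe the same signal. A sensor might then infer its fraction from its total received power. We prevent this by giving the source a random overall scale that is spread over many orders of magnitude.

We use the following form of the Cauchy–Schwarz inequality, for random $d\times N$ matrices $X,\Psi$, a scalar $p$ and a matrix $Q\succ0$:
$$\tfrac1N\mathbb EX\Psi^T=pI,\quad\tfrac1N\mathbb E\Psi\Psi^T\preceq Q\quad\Longrightarrow\quad\tfrac1N\mathbb EXX^T\succeq p^2Q^{-1}.\tag{4.8}$$
It follows by expanding the second moment of $X-pQ^{-1}\Psi$.

**Theorem 4.4.** *For every compact $\mathcal K\subset(0,\infty)^2$ and $\varepsilon>0$ there is $a>0$ with the following property. Every network with all $(b_k,\gamma_k)\in\mathcal K$ has an admissible source for which every DES, of every block length, satisfies*
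$$D_N\succeq(1+2\varepsilon)^{-2}\bigl(F+a^{-1}P^{-1}\bigr)^{-1}.$$

**Proof.** Replace $\theta$ by $P^{-1/2}\theta$ and rescale each observation. We may then assume $P=I$, $\|h_k\|=1$ and $\sigma_k^2=1/\gamma_k$. With $\psi_k=\psi(b_k,\gamma_k)$, we have $F=\sum\gamma_k\psi_kh_kh_k^T$.

Choose $(\nu_k,g_k)$ satisfying (4.4)–(4.5) for $(b_k,\gamma_k)$. These pairs can be taken from a finite list that depends only on $\mathcal K$ and $\varepsilon$. Indeed, given $(b,\gamma)$, apply Lemma 4.3 with $\varepsilon/2$ at a point whose two coordinates are slightly larger. By continuity of $\psi$, the resulting pair serves a neighborhood of $(b,\gamma)$. Finitely many such neighborhoods cover $\mathcal K$.

Consequently there is $a\in(0,\varepsilon]$, depending only on $\mathcal K$ and $\varepsilon$, such that for all $k$
$$\int\Bigl[a(g_k-1)^2+(1+ag_k^2)\frac r{1-r}\Bigr]d\nu_k\le\frac{1+2\varepsilon}{\gamma_k}.\tag{4.9}$$
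Put $\xi_k(r)=(1+ag_k(r)^2)/(1-r)\ge1$, and choose $\Lambda$ so large that for all $k$
$$\frac1\Lambda\int\frac{g_k^2\ln\xi_k}r\,d\nu_k\le\varepsilon\gamma_k\psi_k.\tag{4.10}$$

*Step 1: the source.* Let $p=1/(1+2\varepsilon)$. Let $S$ have density proportional to $s^{-2}$ on $[s_0,s_0e^\Lambda]$, with $s_0$ chosen so that $\mathbb ES=p$. For every nonnegative function $\phi$,
$$\mathbb E\,S\phi(S)=\frac p\Lambda\int_{s_0}^{s_0e^\Lambda}\phi(s)\frac{ds}s.\tag{4.11}$$
Draw $S$ and $r_k\sim\nu_k$ independently, once for all time. Write $g_k=g_k(r_k)$ and $T_k=S\xi_k(r_k)$. Let $c(i),\eta(i)\in\mathbb R^d$ and $Z_k(i)\in\mathbb R$ be further independent standard Gaussians. Define
$$\begin{aligned}\theta(i)&=\sqrt S\,\bigl(c(i)+\sqrt a\,\eta(i)\bigr),\\ y_k(i)&=\sqrt S\,h_k^T\bigl(c(i)+g_k\sqrt a\,\eta(i)\bigr),\\ x_k(i)&=y_k(i)+\sqrt{r_kT_k}\,Z_k(i).\end{aligned}\tag{4.12}$$
This source is stationary, and $\mathbb E\theta\theta^T=p(1+a)I\preceq I$. Its noises are
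$$n_k(i)=(g_k-1)\sqrt{aS}\,h_k^T\eta(i)+\sqrt{r_kT_k}\,Z_k(i).$$
Since $\mathbb Eg_k=1$, the noise $n_k(i)$ has zero mean given $S,c,\eta$ and all variables of the other sensors. By (4.9), $\mathbb En_k^2\le1/\gamma_k$. The source is therefore admissible.

*Step 2: the van Trees calculation.* Fix a DES, and regard $c$ and $\eta$ as $d\times N$ matrices. Condition on $(\omega,S,c,r_1,\dots,r_K)$. The messages are then independent given $\eta$. The gradient in $\eta$ of the log joint density of $(\eta,m_1,\dots,m_K)$ is
$$\Xi=-\eta+\sqrt{aS}\sum_kg_kh_k\bigl(\nabla\ln u_{k,m_k}(y_k,r_kT_k)\bigr)^T,$$
where the index $k$ on $u$, $J$ and $j$ refers to the message of sensor $k$.

Under this conditioning, $\hat\Theta$ is a function of the messages and takes finitely many values. Integration by parts in each entry of $\eta$ shows that the conditional mean of $(\hat\Theta-\Theta)\Xi^T$ is $N\sqrt{aS}\,I$. Given $\eta$, the terms of the sum in $\Xi$ are independent and have zero mean. Hence $\Psi=\sqrt{S/a}\;\Xi$ satisfies
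$$\frac1N\mathbb E(\hat\Theta-\Theta)\Psi^T=pI,\qquad\frac1N\mathbb E\Psi\Psi^T=\frac paI+\sum_k\mathcal I_kh_kh_k^T,\tag{4.13}$$
where $\mathcal I_k=N^{-1}\mathbb E\,S^2g_k^2\operatorname{tr}J_k(y_k,r_kT_k)$.

*Step 3: the contribution of one sensor.* Given $(S,r_k)$, the vector $y_k$ has law $\mathcal N(0,(1-r_k)T_kI)$. Using (4.2), the bound $S/T_k\le1-r_k$, and (4.11), we obtain
$$\mathcal I_k\le p\int(1-r)g_k(r)^2\left[\frac1\Lambda\int_{s_0}^{s_0e^\Lambda}j_k\bigl(r,s\xi_k(r)\bigr)\frac{ds}s\right]d\nu_k(r).$$
Multiplication by $\xi_k(r)$ shifts the range of $\ln s$ by $\ln\xi_k(r)$. Since $0\le j_k\le1/r$, the bracket is at most
$$\frac1\Lambda\int_{s_0}^{s_0e^\Lambda}j_k(r,s)\frac{ds}s+\frac{\ln\xi_k(r)}{\Lambda r}.$$
Apply (4.5), for each fixed $s$, to the first term, and (4.10) to the second. This gives
$$\mathcal I_k\le p(1+2\varepsilon)\gamma_k\psi_k=\gamma_k\psi_k.\tag{4.14}$$
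The second matrix in (4.13) is thus at most $a^{-1}I+F$, and (4.8) completes the proof. $\square$

Theorem 2.1(b) follows by using a smaller $\varepsilon$ and the bound $F+a^{-1}P^{-1}\preceq(1+1/(aB))F$.

**Remark 4.5.** The source (4.12) is a mixture of memoryless Gaussian sources. It is white in time and has finite moments of all orders. Its noises are uncorrelated with the signal, but not independent of it.

If $(S,r_1,\dots,r_K)$ is redrawn at each time with probability $\delta$, the source becomes ergodic and remains admissible. Conditioning on no redraw within the block preserves the bound up to a factor $1-N\delta$. The bound therefore also applies to an environment that changes slowly relative to the block length.

### 4.4 Unbiased Schemes in Networks of Any Size

The large-network condition can be dropped from the lower bound if the estimator is unbiased, as the BLUE and the universal schemes of [13] are. Call a sequence of DESs **asymptotically unbiased** if
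$$N^{-1}\mathbb E\|\mathbb E(\hat\Theta\mid\mathcal G)-\Theta\|^2\to0$$
for every admissible source and every $\sigma$-field $\mathcal G$ given which the signal is known and the noises have zero mean. Here $\omega$ is independent of the source and $\mathcal G$ jointly, and the norm is the Frobenius norm.

**Theorem 4.6.** *Fix any network with positive rates and $F\succ0$. For each $\varepsilon>0$ there is an admissible source on which every asymptotically unbiased sequence has $D_N\succeq(1-\varepsilon)F^{-1}$ for all large $N$. If $b_k\ge b_0(\gamma_k)$ for all $k$, the scheme of Section 3 is asymptotically unbiased and has $D_N\preceq F^{-1}+o(1)$ on every admissible source.*

**Proof.** Use the normalization and source of Theorem 4.4, with $\mathcal G=\sigma(S,c,\eta)$. Let $\Psi'=\Psi+\sqrt{S/a}\,\eta$. Unbiasedness and Cauchy–Schwarz give $N^{-1}\mathbb E(\hat\Theta-\Theta)\Psi'^T=pI+o(1)$. By (4.14), $N^{-1}\mathbb E\Psi'\Psi'^T\preceq F$. The expansion behind (4.8) gives $D_N\succeq p^2F^{-1}-o(1)$, and $p$ can be taken arbitrarily close to one.

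For the second assertion, only the negligible terms $z_k'$ in (3.2) survive conditioning on $\mathcal G$. The error bound is Theorem 3.3. $\square$

## 5 A Single Observation of a Deterministic Parameter

We now return to a bounded deterministic parameter and unbounded noise, as in [13, Section 5], and allow the vector observations proposed at the end of that paper. Let $\theta\in\mathbb R^d$ with $\|\theta\|\le V$. After whitening, sensor $k$ observes
$$x_k=H_k\theta+n_k,\qquad\mathbb En_k=0,\qquad\mathbb En_kn_k^T\preceq I,\qquad\mathbb En_jn_k^T=0\quad(j\ne k).\tag{5.1}$$
Each $H_k$ is known and has full row rank, with singular values in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

For each $\omega$, the possible messages of a sensor form a prefix-free set, which may consist of the empty word. The expected length of message $k$ must be at most $b_k$ for every $\theta$ and every noise law in (5.1). Let $\mathrm{MSE}^*$ be the infimum, over such schemes, of the worst-case MSE. Define
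$$D_{\rm lin}=\min\Bigl\{\operatorname{tr}\Bigl(\sum_kH_k^T\Pi_kH_k\Bigr)^{-1}:\ 0\preceq\Pi_k\preceq I,\ \ \operatorname{tr}\Pi_k\le\frac{b_k}{\log V}\Bigr\}.\tag{5.2}$$
By a Schur complement, this is a semidefinite program. It is a convex relaxation of the problem of choosing $b_k/\log V$ real linear measurements at each sensor; compare [12, 6].

**Theorem 5.1.** *Fix $d,c_1,c_2$ and consider any sequence of networks with $V\to\infty$. If $D_{\rm lin}$ stays bounded, then $\mathrm{MSE}^*\ge(1-o(1))D_{\rm lin}$. If $D_{\rm lin}\to0$, then $\mathrm{MSE}^*=(1+o(1))D_{\rm lin}$.*

**Proof.** *Lower bound.* We may assume $\|\hat\theta\|\le V$. Put $t_1=V^2/\ln^2V$ and $\Lambda=\ln t_1$. All $o(1)$ terms below are uniform in $k$ and in the scheme.

We first bound the entropy of a message. Let $L_k(x)$ be its expected length on input $x$. Taking zero noise shows that $L_k(x)\le b_k$ whenever $x=H_k\theta$ with $\|\theta\|\le V$. For any $x\ne0$, consider the noise equal to $x$ with probability $1/(1+\|x\|^2)$ and to $-x/\|x\|^2$ otherwise. It satisfies (5.1), so taking $\theta=0$ gives $L_k(x)\le b_k(1+\|x\|^2)$.

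Let $\|\theta\|\le V/2$ and $t\le t_1$. The first length bound applies to $H_k\theta+\sqrt tZ$ unless $\|Z\|>\frac12c_1\ln V$. The Gaussian tail beyond this level decays faster than every power of $V$, so the second bound controls the remainder. Entropy is at most expected prefix length, and therefore
$$\mathbb E_\omega\mathcal H_k(H_k\theta,t)\le(1+o(1))\,b_k\ln2.\tag{5.3}$$

Give $\theta$ the prior density $\pi(\theta)=V^{-d}\chi(\theta/V)^2$, where $\chi$ is a fixed smooth function supported in the ball of radius $1/2$. Both the Fisher information of $\pi$ and $\int\|\nabla^2\pi\|$ are $O(V^{-2})$. With $H_k^+$ the pseudo-inverse, two integrations by parts give
$$\int\pi(\theta)\,(\Delta\mathcal H_k)(H_k\theta,t)\,d\theta=\int\mathcal H_k(H_k\theta,t)\operatorname{tr}\bigl((H_k^{+})^T\nabla^2\pi\,H_k^+\bigr)\,d\theta.$$
Integrating the identity in (4.1) and using (5.3), we obtain
$$\int_1^{t_1}\mathbb E\operatorname{tr}J_k(H_k\theta,t)\,dt\le\bigl(2+O(t_1/V^2)\bigr)(1+o(1))\,b_k\ln2.\tag{5.4}$$
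For an infinite message set, first merge all words longer than $M$. Merging does not increase entropy, and (5.4) follows by monotone convergence as $M\to\infty$. The bound $J_k\preceq I/t$ is unchanged.

Since $\Lambda\sim2\ln V$, the matrices
$$\Pi_k=\frac1\Lambda\int_1^{t_1}\mathbb EJ_k(H_k\theta,t)\,dt$$
satisfy $0\preceq\Pi_k\preceq I$ and $\operatorname{tr}\Pi_k\le(1+o(1))b_k/\log V$.

Now let $n_k=\sqrt\tau Z_k$, with $\theta$, $\tau$ and the standard Gaussian vectors $Z_k$ independent. Give $\tau$ the density $1/(\Lambda t^2)$ on $[1,t_1]$ and put the remaining mass at zero. Then $\mathbb E\tau=1$, so (5.1) holds.

Let $\Psi$ be $\tau$ times the gradient in $\theta$ of the log joint density of $\theta$ and the messages, given $(\tau,\omega)$. Set $\Psi=0$ when $\tau=0$. As in (4.13),
$$\mathbb E(\hat\theta-\theta)\Psi^T=I,\qquad\mathbb E\Psi\Psi^T\preceq G+\zeta I,$$
where $G=\sum H_k^T\Pi_kH_k$ and $\zeta=O(t_1/V^2)\to0$. The sums over messages converge absolutely because $\hat\theta$ is bounded.

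By (4.8), the worst-case MSE is at least $\operatorname{tr}(G+\zeta I)^{-1}$. If $\lambda_{\min}(G)\le\sqrt\zeta$, this is at least $1/(\sqrt\zeta+\zeta)$, which eventually exceeds $D_{\rm lin}$. Otherwise it is at least $\operatorname{tr}G^{-1}/(1+\sqrt\zeta)$. This is at least $(1-o(1))D_{\rm lin}$, since dividing all $\Pi_k$ by a common factor $1+o(1)$ makes them feasible in (5.2).

*Upper bound.* Diagonalize an optimal solution as $\Pi_k=\sum_i\lambda_{ki}e_{ki}e_{ki}^T$, and let $G$ be the corresponding sum. Treat each $e_{ki}^Tx_k$ as a scalar sensor. The joint noise covariance of these scalar sensors is at most $I$.

An active scalar sensor rounds its observation without bias to $\delta\mathbb Z$, where $\delta=1/\log V$. The rounding errors are conditionally independent and have variance at most $\delta^2/4$. The resulting integer has mean absolute value $O(V/\delta)$. By Jensen's inequality, the Elias delta code [3] with a sign bit transmits it in at most $L=(1+o(1))\log V$ bits on average.

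Let $\kappa=\min\{1,(\log V)/L\}$. Choose the active set by Lemma 3.2 with probabilities $\kappa\lambda_{ki}$, using $\omega$. This meets every length constraint. Since $G\succeq I/D_{\rm lin}$, the Gram matrix of the active sensors is at least
$$\kappa G-\tfrac12d(d+1)c_2^2I\succeq(1-o(1))G.$$
Least squares therefore has MSE at most $(1+\delta^2/4)(1+o(1))D_{\rm lin}$. $\square$

**Remark 5.2.** Consider the scalar model $x_k=\theta+n_k$, with $\sigma_k$ in a fixed compact subset of $(0,\infty)$. Let $C_k=\frac12\log(1+V^2/\sigma_k^2)$ be the virtual channel capacity of [13]. Then
$$D_{\rm lin}=(1+o(1))\left(\sum_{k=1}^K\frac{\min\{1,\,b_k/C_k\}}{\sigma_k^2}\right)^{-1}.$$
For identical sensors with equal budgets, staying within a fixed factor $A$ of the BLUE requires $b_k\ge(1-o(1))C_k/A$. This holds for any number of sensors.

## 6 Conclusion

When only second moments are known, the efficiency of a sensor in a large network with long blocks is exactly $\psi(b,\gamma)$. It is attained by quantizing without bias and fusing linearly, as Luo and Xiao proposed. A sensor whose budget is below $b_0(\gamma)$ should describe fewer samples at rate $b_0(\gamma)$. No binning or nonlinear fusion rule improves the limiting guarantee.

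Three questions remain open. We have not determined the optimum for a fixed small network when biased estimators are allowed. At finite SNR, we have not treated sensors with vector observations. Finally, our finite-SNR lower bound uses noise that is uncorrelated with the signal but dependent on it, and the exact trade-off under independence may differ.

## Appendix: Proof of Lemma 3.1

Let $U_1,\dots,U_M$ be independent uniform unit vectors in $\mathbb R^n$, where $M=\lfloor2^{n\beta-\sqrt n}/(n+1)\rfloor$. Let $\kappa_n$ be the expected maximum of their first coordinates.

For $n\ge3$, a first coordinate has density at least $\frac12(1-s^2)^{(n-3)/2}$ on $[-1,1]$. If $0<s<s'<\sqrt{1-4^{-\beta}}$, it exceeds $s$ with probability at least $\frac12(s'-s)(1-s'^2)^{n/2}$. The product of this probability with $M$ tends to infinity. Hence
$$\liminf\kappa_n\ge\sqrt{1-4^{-\beta}},\qquad\text{and so}\qquad\kappa_n^{-2}-1\le q+o(1).$$

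If $\|x\|\le n$, round $\|x\|$ without bias to an adjacent integer $R\in\{0,\dots,n\}$, independently of the codebook. Otherwise set $R=0$. Send $R$ and the index of the codeword $U$ with the largest inner product with $x$. The output is $\hat x=RU/\kappa_n$.

For $0<\|x\|\le n$, rotational symmetry gives $\mathbb EU=\kappa_nx/\|x\|$. Therefore $\mathbb E\hat x=x$, and
$$\mathbb E\|\hat x-x\|^2=\frac{\mathbb ER^2}{\kappa_n^2}-\|x\|^2\le(\kappa_n^{-2}-1)\|x\|^2+\frac1{4\kappa_n^2}.$$
For all other $x$, the output is zero. $\square$
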